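# Safe Source Seeking and Flocking of Planar Unicycles: The Least Dimension of Deadlock under Continuous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small the set of failing initial conditions can be when a continuous feedback must reconcile separation with cohesion. We consider $n$ unicycles in a strongly concave $C^3$ signal field, with distances measured through field gradients. A flock is a configuration whose agents are at least $d_-$ apart and are connected by links of length at most $d_+$. Let $\kappa$ be the largest number of points at mutual distance at least $d_-$ on a circle of radius $d_+$. For every $n$, we construct a bounded static $C^1$ feedback, centralized and using local Hessians, that avoids collisions and preserves connectivity. It converges to the set of flocks at the source from all safe configurations outside a set of codimension at least $\kappa$. Conversely, suppose that $n\ge\kappa+2$ and that the ratio of communication range to safety distance exceeds $1/(2\sin(\pi/(\kappa+1)))$. Then every continuous collision-free closed loop fails on a set of Hausdorff codimension at most $\kappa$, whichever compact set of flocks it stabilizes. The proofs also show that the Mészáros–Postnikov conjecture on branched polymers is false for eight or more equal disks.

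## I. Introduction

Flocking is a basic coordination task for networked multi-agent systems. Two of Reynolds' rules [2] act against each other: separation keeps agents apart, while cohesion holds the group together. Both can be expressed by asking for a connected network whose links have a prescribed length, exactly or within a band. The connected $\alpha$-lattices and quasi-$\alpha$-lattices of Olfati-Saber [3] are examples.

Potential functions are the usual tool for this task and for maintaining connectivity [3]–[5]. They generally give convergence to an equilibrium, which need not be a desired one. Control barrier functions enforce safety, but can create stable undesired equilibria [6]. Li and Jayawardhana [1] combine barrier functions with source seeking and flocking for unicycles that compare field gradients in place of positions. Their analysis and simulations include steady states in which the group is safe but has not formed the desired flock. Almost global convergence is known for other tasks, such as navigation among obstacles [7] and formation control on a fixed tree [8].

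Topology explains why some initial conditions may have to fail [9]–[11]. The standard arguments compare a target with its basin of attraction, so their conclusions depend on the chosen target. In flocking, however, the designer may stabilize any family of acceptable shapes. We therefore ask how much failure remains after both the target and the controller have been optimized.

We answer this question in the sense of Hausdorff dimension. The answer is the kissing number of the spacing band,
$$\kappa=\left\lfloor \frac{\pi}{\beta}\right\rfloor,\qquad \beta=\arcsin\frac{d_-}{2d_+}. \tag{1}$$
The contributions are as follows.

1. *Almost global safe flocking for every group size:* We construct a potential whose undesired critical points all have Morse index at least $\kappa\ge6$. It gives a centralized bounded feedback whose deadlock set has codimension at least $\kappa$.
2. *An obstruction that does not depend on the target:* Every continuous collision-free motion rule, defined on all configurations of $n\ge3$ agents, has at each time a trajectory in which a prescribed agent is equidistant from all the others. We prove a version of this for families of each dimension from $1$ to $n-2$.
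3. *The optimal dimension:* Let $n\ge\kappa+2$, and assume the range condition (7) below. Over all continuous closed loops and all compact stable targets consisting of flocks, the least dimension of the deadlock set is exactly $2n-\kappa$.
4. *The space of flocks:* We locate its first nonzero higher homotopy group when $n\ge\kappa+2$. This disproves a conjecture of Mészáros and Postnikov [12, Conjecture 11].

Several tools come from earlier work. The gradient coordinates are from [1], navigation functions from [7], and Laplacian determinant potentials from [4]. Critical configurations are treated as stressed graphs, as in the study of hard spheres [13]. The lower bound applies the cup-power method of Schwarz [14] to classical hypergeometric local systems [15], [16].

Section II formulates the problem, and Section III gives the control design. Section IV establishes the lower bound. Section V treats the space of flocks, and Section VI concludes. The proofs are in the appendices.

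## II. Preliminaries and Problem Formulation

### A. Multi-unicycle System

Consider $n\ge2$ agents with positions $P_i\in\mathbb R^2$ and headings $\theta_i$, governed by
$$\dot P_i=v_io_i,\qquad \dot\theta_i=\omega_i,\qquad o_i=(\cos\theta_i,\sin\theta_i)^\top .$$
The inputs satisfy $|v_i|\le\bar v$ and $|\omega_i|\le\bar\omega$ for given $\bar v,\bar\omega>0$. One agent, $L$, is the leader.

**Assumption II.1 (Signal Field).** The field $J$ is $C^3$, and $-AI\preceq\nabla^2J\preceq-BI$ for some $A\ge B>0$.

Put $z_i=-\nabla J(P_i)$ and $H_i=-\nabla^2J(P_i)$. The map $P_i\mapsto z_i$ is a bi-Lipschitz $C^2$ diffeomorphism of the plane that sends the source to $0$. In these coordinates,
$$\dot z_i=v_iH_io_i,\qquad \dot\theta_i=\omega_i. \tag{2}$$
As in [1], all distances are measured by $\mu_{ij}=\|z_i-z_j\|$. We write $\mu_e=\mu_{ij}$ for a pair $e=ij$.

### B. Safe Set and Flock Set

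Let $\mathcal C\subset\mathbb R^{2n}$ be the space of configurations $z=(z_1,\dots,z_n)$ of distinct points. Define
$$s(z)=\min_e\mu_e,\qquad b(z)=\min_T\max_{e\in T}\mu_e,$$
where $T$ ranges over all spanning trees on the agents.

Fix $0<d_r<d_-\le d_+<r$, where $d_r$ is the safety distance and $r$ the communication range. The *safe set* and the *flock set* are
$$\mathcal S=\{s>d_r,\ b<r\},\qquad \mathcal F=\{s\ge d_-,\ b\le d_+,\ z_L=0\}.$$
Thus $\mathcal S$ is the open set of collision-free configurations with a connected communication graph, and $\mathcal F\subset\mathcal S$ is compact. Individual links may break as long as the graph stays connected. Our flocking criterion is spacing, whereas [1] prescribes the distance to the centroid of the neighbors.

Let $R_k=1/(2\sin(\pi/k))$ be the circumradius of the regular $k$-gon with unit sides. By (1),
$$R_\kappa\le d_+/d_-<R_{\kappa+1}.$$

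### C. Problem Formulation

**Definition II.1 (Closed Loop and Deadlock Set).** A *continuous closed loop* consists of:

- a continuous semiflow on a metric space $\mathcal X$;
- a continuous output $z:\mathcal X\to\mathcal C$;
- a continuous initialization $\iota:\mathcal S\to\mathcal X$ with $z(\iota(z^0))=z^0$.

A *target* is a nonempty compact Lyapunov stable set $\mathcal A\subset\mathcal X$. The *deadlock set* $\mathcal D$ consists of all $z^0\in\mathcal S$ for which the trajectory from $\iota(z^0)$ does not converge to $\mathcal A$.

The state may include headings, velocities, controller states and a periodic clock. The definition covers forward complete, collision-free systems under locally Lipschitz feedback, whether centralized or distributed.

***Optimal Safe Source-seeking and Flocking Problem:*** Find a continuous closed loop that keeps $z(t)\in\mathcal S$, and a target with $z(\mathcal A)\subset\mathcal F$, such that the Hausdorff dimension $\dim_H\mathcal D$ is as small as possible.

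## III. Safe Flocking Control Design

### A. Spanning-tree Potential

Define the penalties
$$\psi_-(\ell)=\frac{e^{-1/(d_--\ell)}}{\ell-d_r}\ \text{ on }(d_r,d_-),\qquad \psi_+(\ell)=\frac{e^{-1/(\ell-d_+)}}{r-\ell}\ \text{ on }(d_+,r).$$
Set $\psi_-=0$ on $[d_-,\infty)$, $\psi_+=0$ on $(0,d_+]$, and $\psi_+=\infty$ on $[r,\infty)$. With $E_T=\sum_{e\in T}\psi_+(\mu_e)$, let
$$V_0=\tfrac12\|z_L\|^2+\max_e\psi_-(\mu_e)+\min_TE_T .$$
This function is continuous on $\mathcal S$, has compact sublevel sets, and vanishes exactly on $\mathcal F$. We smooth it by
$$V_\epsilon=\tfrac12\|z_L\|^2+\epsilon\log\sum_e \exp\frac{\psi_-(\mu_e)}{\epsilon}-\epsilon^2\log\sum_T \exp\frac{-E_T}{\epsilon^2}. \tag{3}$$
By the matrix-tree theorem, the last sum is a cofactor of a weighted Laplacian of the communication graph.

### B. Balanced Configurations

Fix $z\in\mathcal C$. A *strut* is a pair with $\mu_e=s(z)<d_-$. A *cable* is a pair with $\mu_e>d_+$ that is shortest among the pairs crossing some bipartition of the agents.

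A *stress* is a nonzero family $(\sigma_e)$ that is nonnegative on cables, nonpositive on struts, zero elsewhere, and satisfies
$$\sum_j\sigma_{ij}(z_j-z_i)=0\quad\text{for all }i .$$

For a graph $G$ of struts and cables, let $\nu(G)$ be its cycle rank minus the cycle rank of its strut subgraph. Then $\nu(G)=0$ exactly when no cycle contains a cable. Adding an edge changes $\nu$ by $0$ or $1$.

**Lemma III.1 (Redundant Cables).** The support $G$ of every stress satisfies $\nu(G)\ge\kappa$ and has at least $\kappa+2$ vertices.

*Proof.* See Appendix A. ∎

Both bounds are attained by a wheel with $\kappa+1$ struts on the rim and cables as spokes. The next result converts the redundant cables into unstable directions.

**Proposition III.2 (Navigation Function).** There is a $C^2$ function $U:\mathcal S\to[0,\infty)$ with compact sublevel sets and zero set $\mathcal F$. It is smooth outside $\mathcal F$, and every critical point there is nondegenerate with index at least $\kappa$. There are no such points if $n\le\kappa+1$.

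*Proof.* See Appendix B. ∎

### C. Flocking Controller

Suppose that agent $i$ knows $\theta_i$, $H_i$ and all gradient readings in a common frame. Consider
$$v_i=-\bar v\tanh\langle\nabla_{z_i}U,H_io_i\rangle,\qquad \omega_i=\bar\omega . \tag{4}$$

**Theorem III.3 (Almost Global Safe Flocking).** Under Assumption II.1, the $C^1$ feedback (4) respects the input bounds and has the following properties for every $n$.

- **P1.** Every solution starting in $\mathcal S$ remains in $\mathcal S$ for all $t\ge0$.
- **P2.** The set $\mathcal F\times\mathbb T^n$ is Lyapunov stable.
- **P3.** For each choice of initial headings, the deadlock set lies in countably many $C^1$ submanifolds of dimension at most $2n-\kappa$. It is empty if $n\le\kappa+1$.

*Proof.* See Appendix C. ∎

**Remark III.4.** This is an existence result for the kinematic model. The function $U$ is obtained from (3) by a level-dependent choice of $\epsilon$, a generic perturbation and a rescaling, none of which is explicit. At the target the agents turn in place, and their headings are not aligned.

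The lower bound will use the following consequence of the construction.

**Corollary III.5 (Deformation into Flocks).** The pair $(\mathcal C,\mathcal F)$ is $(\kappa-1)$-connected. In particular, every map into $\mathcal C$ from a finite complex of dimension less than $\kappa$ is homotopic to a map into $\mathcal F$. If $n\le\kappa+1$, the inclusion $\mathcal F\subset\mathcal C$ is a homotopy equivalence.

*Proof.* See Appendix C. ∎

## IV. Unavoidable Deadlock

### A. Ties among Nearest Agents

Distinguish any one agent and relabel it as agent $n$. Consider the open set
$$\mathcal O_k=\{z\in\mathcal C:\ \min_{j<n}\mu_{nj}\text{ is attained by at most }k\text{ agents}\}. \tag{5}$$

**Theorem IV.1 (Unavoidable Ties).** For $1\le k\le n-2$, there are a finite $k$-dimensional simplicial complex $K$ and a continuous map $g:K\to\mathcal C$ that is not homotopic to any map into $\mathcal O_k$.

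*Proof.* See Appendix D. ∎

Take $k=n-2$. The theorem shows that the image of any map $\mathcal C\to\mathcal C$ homotopic to the identity contains a configuration in which all other agents lie on one circle centered at agent $n$.

### B. Dimension of the Deadlock Set

Corollary III.5 allows us to move the family $g$ into the safe set.

**Theorem IV.2 (Lower Bound).** Let $1\le k\le n-2$ and $r/d_r>R_{k+1}$. For every continuous closed loop and every target with $z(\mathcal A)\subset\mathcal O_k$,
$$\dim_H\mathcal D\ge2n-k. \tag{6}$$

*Proof.* See Appendix E. ∎

The closed loop in this theorem need not preserve connectivity or respect any input bound.

**Theorem IV.3 (Optimal Deadlock Dimension).** Let Assumption II.1 hold, let $n\ge\kappa+2$, and suppose that
$$r/d_r>R_{\kappa+1}. \tag{7}$$
Every continuous closed loop with a target on which $b/s\le d_+/d_-$ has $\dim_H\mathcal D\ge2n-\kappa$. The feedback (4) attains equality, and hence solves the problem of Section II-C.

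*Proof.* See Appendix E. ∎

For exact spacing $d_-=d_+$, the optimal dimension is $2n-6$ whenever $n\ge8$ and $r>1.153\,d_r$. The ratios $d_+/d_-=1.5,\ 2,\ 5$ give $\kappa=9,\ 12,\ 31$.

## V. The Space of Flocks

**Theorem V.1 (Homotopy Groups).** For $n\ge\kappa+2$, the fundamental group of $\mathcal F$ is the pure braid group on $n$ strands, and
$$\pi_j(\mathcal F)=0\quad(2\le j\le\kappa-2),\qquad \pi_{\kappa-1}(\mathcal F)\ne0 .$$

*Proof.* See Appendix E. ∎

When $d_-=d_+$, the set $\mathcal F$ is the space of connected clusters of $n$ labeled nonoverlapping equal disks, up to translation. These are the planar branched polymers [17]. Mészáros and Postnikov conjectured that, under generalized triangle inequalities, the space of connected branched polymers of an arrangement is homotopy equivalent to the arrangement complement [12, Conjecture 11].

For equal disks, the conjecture asserts $\mathcal F\simeq\mathcal C$. Corollary III.5 confirms this for $n\le7$. It fails for every $n\ge8$, because $\pi_5(\mathcal F)\ne0$ while $\mathcal C$ is aspherical [18].

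## VI. Conclusions

For $n\ge\kappa+2$ and under (7), the best codimension of deadlock that continuous feedback can achieve is the kissing number $\kappa$. It does not depend on the group size or on the signal field, and no choice of stable flock shapes improves it. We have not determined whether a feedback using only neighbor information attains it. The optimal dimension when (7) fails, and its analogue in three dimensions, are also left open.

## Appendix A. Proof of Lemma III.1: Redundant Cables

Put $\gamma=\pi/2-\beta\ge\pi/3$. By monotonicity of $\nu$, we may assume that $G$ is an inclusion-minimal support.

Then $G$ is 2-connected. Otherwise its edges split into two nonempty parts sharing at most one vertex. The stress restricted to one part is balanced at all vertices but one. It is then balanced at that vertex too, since the forces sum to zero, and this contradicts minimality.

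*Step 1: Local geometry.* For an edge $ij$ and a third agent $l$, we have $\max(\mu_{il},\mu_{jl})\ge\mu_{ij}$. This is clear for a strut. For a cable, one of $il,jl$ crosses its bipartition. Thus $\angle ilj$ is acute.

It follows that no agent lies inside an edge. No two edges cross either, since a convex quadrilateral has a non-acute angle. Hence $G$ is a plane graph, and its outer face is bounded by a cycle $C$.

Two struts at a vertex form an angle of at least $\pi/3$. If $vp$ is a strut and $vq$ a cable, then $p$ lies on the side of $v$ in the cable's bipartition. So $\mu_{pq}\ge\mu_{vq}$, and
$$\cos\angle pvq\le\frac{\mu_{vp}}{2\mu_{vq}}<\frac{d_-}{2d_+}=\cos\gamma .$$

Call a vertex *pointed* if its edge directions lie in an open half-plane. By balance, the angular intervals spanned by its struts and by its cables are nonempty and intersect. Therefore some *middle edge* lies between two *flanks* of the other kind, at an angle greater than $\gamma$ from each. If the middle edge is a strut, it is the only strut at that vertex, because a second one would give a total angle above $\pi$.

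*Step 2: Corners.* Call the $h$ extreme points of the convex hull of $G$ *corners*. They are pointed and lie on $C$. At each corner $c$, fix a middle edge, and let $w_c$ be the unit vector along it pointing toward $c$. The two edges of $C$ at $c$ are the outermost ones, so no middle edge belongs to $C$.

Every outward normal at $c$ makes an angle less than $\beta$ with $w_c$, since both flanks lie in the supporting half-plane. This has two consequences:

- each exterior angle is less than $2\beta$, so $h\ge\kappa+1$;
- the vectors $w_c$ of consecutive corners differ in angle by less than $2\beta$.

Corners have degree at least three, whereas an outerplanar graph has a vertex of degree at most two. So some vertex is not a corner, and $G$ has at least $\kappa+2$ vertices.

*Step 3: Counting.* Let $M$ be the set of chosen middle edges. One component of $G-M$ contains $C$. Call the other components *pieces*. A *block* is either

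- a pair of corners with the same middle edge, or
- the set of corners whose middle edges end in a given piece $Y$ with $\nu(Y)=0$.

Let $q$ be the number of blocks. Put $\delta=1$ if $C$ contains a cable, and $\delta=0$ otherwise.

No edge of $M$ lies on a cycle of struts, so
$$\nu(G)=\nu(G-M)+|M|-\#\{\text{pieces}\}.$$
The component containing $C$ contributes at least $\delta$ to $\nu(G-M)$. Each piece that defines no block contributes at least one. Hence
$$\nu(G)\ge h-q+\delta . \tag{8}$$
If $q\le1$, we are done.

Suppose $q\ge2$. The blocks are disjoint, have at least two corners each by 2-connectivity, and do not interlace by planarity. Thus two of them lie in disjoint arcs of the hull boundary that meet no other block. To find them, choose a block of minimal span inside a gap of any block, and then one of minimal span in the complement of that span. If these arcs contain $j_1$ and $j_2$ corners, then $h-q\ge j_1+j_2-2$.

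For such an arc with $j$ corners, let $\Theta$ be the sum of the angles between consecutive vectors $w_c$. Then $\Theta<2\beta(j-1)$. We claim that
$$\Theta\ge\pi-2\beta\delta . \tag{9}$$
Together with (8), this gives
$$\nu(G)\ge j_1+j_2-2+\delta>\pi/\beta-\delta\ge\pi/\beta-1,$$
and so $\nu(G)\ge\kappa$.

For a shared middle edge, the two vectors $w_c$ are opposite, so $\Theta\ge\pi$. If $\delta=0$, every corner has two struts, so all middle edges are cables. Summing the balance equations over a piece then gives a vanishing positive combination of its vectors $w_c$, and again $\Theta\ge\pi$.

It remains to prove $\Theta\ge2\gamma$ for the block of a piece $Y$ with $\nu(Y)=0$. Suppose instead that $\Theta<2\gamma$.

*Step 4: Branches.* Let $Y^+$ be $Y$ together with its attaching middle edges. The corners of the block are leaves of $Y^+$. A *branch* at $v\in Y$ is a component $X$ of $Y^+-v$. It contains a corner, by 2-connectivity.

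Let $\operatorname{cone}(X)$ be the convex cone generated by the vectors $w_c$ with $c\in X$. Call $X$ *narrow* if this cone has opening at most $\gamma$. We need two facts.

**(a)** *Suppose a linear functional is strictly larger at $v\in Y$ than at its neighbors and at all other vertices of cycles of $Y$ through $v$. Then a middle edge at $v$ and its two flanks enter three different branches.*

Otherwise two of these edges lie on a cycle $Z$ of $Y$. This cycle consists of struts, so the two edges are the flanks and the middle edge is a cable. Since $v$ is extreme on $Z$, the cable enters the interior of $Z$. By 2-connectivity, it continues inside $Z$ to a vertex of $Z-v$. There are no corners on or inside $Z$. We obtain a cycle of $Y$ containing a cable, a contradiction.

**(b)** *A narrow branch $X$ at $v$ lies in $z_v+\operatorname{cone}(X)$.*

We use induction on $|X|$. If the claim fails, there is a linear functional that is negative on $\operatorname{cone}(X)\setminus\{0\}$, takes distinct values on the vertices, and is maximized over $X\cup\{v\}$ at some $v'\in X$.

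A corner of $X$ has a smaller value than its neighbor in $Y^+$, so $v'\in Y$. The neighbors of $v'$, and the cycles of $Y$ through it, lie in $X\cup\{v\}$. Thus (a) applies at $v'$.

Two of the three branches at $v'$ avoid $v$. They lie in $X-v'$ and are therefore narrow. By induction, the two edges entering them have directions in $\operatorname{cone}(X)$. Their angle exceeds $\gamma$, a contradiction.

*Step 5: Proof of (9).* Since $\Theta<2\gamma$, there is a generic direction $w$ within angle $\gamma$ of every $w_c$ on the arc. Let $v$ minimize $\langle w,\cdot\rangle$ on $Y^+$. It is not a corner, so (a) gives branches $X_1,X_2,X_3$, with the middle edge entering $X_2$.

The ray from $v$ in direction $-w$ misses the rest of $Y^+$. It leaves the hull outside the arc, because every outward normal at a corner of the arc is within angle $\gamma+\beta=\pi/2$ of $w$. Disjoint paths from $v$ to the hull boundary preserve their cyclic order. Hence the corners of $X_1$, $X_2$ and $X_3$ occupy three disjoint subarcs, in this order.

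The vectors $w_c$ of $X_2\cup X_3$ span an angle greater than $\gamma$. Otherwise both branches are narrow, and (b) puts the middle edge within $\gamma$ of a flank. Since $\Theta<2\gamma$, the branch $X_1$ is narrow. By symmetry, so is $X_3$.

Now (b) puts both flanks in a cone of opening at most $\Theta<2\gamma$. Their angle exceeds $2\gamma$. This contradiction proves (9). ∎

## Appendix B. Proof of Proposition III.2: Navigation Function

*Step 1: Index on compact sets.* Let $\mathcal K\subset\mathcal S\setminus\mathcal F$ be compact. We show that, for all small $\epsilon$, the Hessian of $V_\epsilon$ has at least $\kappa$ negative eigenvalues at each critical point in $\mathcal K$. We also show that there is no such point if $n\le\kappa+1$.

It suffices to consider a sequence $\epsilon\to0$ with critical points $z^\epsilon\to z\in\mathcal K$, and to verify the assertions along a subsequence. The last two terms of (3) are translation invariant. Summing the gradient over the agents therefore gives $z_L^\epsilon=0$.

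Normalize the summands in (3) to probability distributions $\lambda^\epsilon$ on pairs and $\tau^\epsilon$ on trees, and pass to limits $\lambda$ and $\tau$. These are supported on the maximizers of $\psi_-(\mu_e)$ and on the minimizers of $E_T$ at $z$, respectively.

Other trees contribute nothing to the limits below. Indeed, their weights are at most $\exp(-(E_T-\min_{T'}E_{T'})/\epsilon^2)$, while $\|\nabla E_T\|^2+\|\nabla^2E_T\|=O((1+E_T)^4)$. The Hessian of the repulsion term is $O(1/\epsilon)$. Differentiating (3) thus gives
$$\sum_e\lambda_e\nabla[\psi_-(\mu_e)]+\sum_T\tau_T\nabla E_T=0, \tag{10}$$
$$\epsilon^2\nabla^2V_\epsilon(z^\epsilon)\longrightarrow-\operatorname{Cov}_\tau(\nabla E_T). \tag{11}$$
Let $m$ be the rank of this covariance matrix. We must show that $m\ge\kappa$.

Let $Q$ be the convex hull of the indicator vectors $\mathbf 1_T$ with $\tau_T>0$. The linear map $F(x)=\sum_ex_e\nabla[\psi_+(\mu_e)]$, with the sum over pairs shorter than $r$, sends $Q$ onto a polytope of dimension $m$. Choose an extreme point $x$ of
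$$\Big\{x\in Q:\ F(x)=\sum_T\tau_T\nabla E_T\Big\}.$$
Let $Q'$ be the face of $Q$ containing $x$ in its relative interior. Then $F$ is injective on the directions of $Q'$, so $\dim Q'\le m$.

Fix a vertex $\mathbf 1_{T_0}$ of $Q'$. If $x_e>0$ and $e\notin T_0$, choose a vertex $\mathbf 1_{T_1}$ of $Q'$ with $e\in T_1$. The cycle in $T_0+e$ has another edge $f$ joining the two components of $T_1-e$. Thus $T_2=T_0-f+e$ and $T_3=T_1-e+f$ are trees.

The weights $\tau^\epsilon_T$ are proportional to products over edges, so $\tau_{T_2}\tau_{T_3}=\tau_{T_0}\tau_{T_1}>0$. Since $\mathbf 1_{T_2}+\mathbf 1_{T_3}=\mathbf 1_{T_0}+\mathbf 1_{T_1}$, both new vectors lie in the face $Q'$. Hence $\mathbf 1_e-\mathbf 1_f$ is a direction of $Q'$. These directions are independent for different $e$, because $f\in T_0$. So $x$ has at most $m$ nonzero coordinates outside $T_0$.

In a tree minimizing $E_T$, each edge longer than $d_+$ is shortest across the cut that it defines. Such an edge is a cable, and no strut crosses its cut. By (10), the numbers
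$$\sigma_e=\big(\lambda_e\psi_-'(\mu_e)+x_e\psi_+'(\mu_e)\big)/\mu_e$$
are balanced and have the signs of a stress. They are not all zero, because $z_L=0$ and $z\notin\mathcal F$.

The struts together with the cables of $T_0$ form a graph with $\nu=0$. The support of $\sigma$ has at most $m$ further cables. Lemma III.1 gives $m\ge\kappa$ and $n\ge\kappa+2$, as required.

*Step 2: A global smoothing.* The derivative $\partial_\epsilon V_\epsilon$ equals the entropy of $\lambda^\epsilon$ minus $2\epsilon$ times the entropy of $\tau^\epsilon$. For $\epsilon\le1$ and $c_0=2n\log n$, it follows that
$$|\partial_\epsilon V_\epsilon|\le c_0,\qquad |V_\epsilon-V_0|\le c_0\epsilon\quad\text{on }\mathcal S.$$

Choose a smooth function $\epsilon:(0,\infty)\to(0,1]$ such that $\epsilon(u)\le u/(2c_0)$, $|\epsilon'(u)|\le1/(2c_0)$, and Step 1 applies to $\epsilon(u)$ on $\{u/2\le V_0\le2u\}$. A locally finite sum of bump functions with small positive coefficients will do.

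For $z\notin\mathcal F$, the function $u\mapsto u-V_{\epsilon(u)}(z)$ has slope at least $1/2$ and is negative near $0$. Its unique zero $W(z)$ is smooth in $z$ and satisfies $|W-V_0|\le W/2$.

Implicit differentiation shows that $\nabla W$ is a positive multiple of $\nabla V_\epsilon$ at $\epsilon=\epsilon(W)$. At critical points, the Hessians are positive multiples of each other as well. So $W$ has the properties in Step 1 throughout $\mathcal S\setminus\mathcal F$.

Having a nonzero gradient or at least $\kappa$ negative Hessian eigenvalues is an open condition on 2-jets. Morse functions are dense in the strong $C^2$ topology [19, Ch. 6]. We may therefore replace $W$ by a Morse function that satisfies this condition and lies between $W/2$ and $2W$. No replacement is made if $n\le\kappa+1$.

Finally, we flatten $W$ near $\mathcal F$, as is standard in converse Lyapunov theory [20]. Put $U=\chi(W)$, where $\chi$ is smooth on $(0,\infty)$, $\chi'>0$, $\chi(0^+)=0$ and $\chi(\infty)=\infty$.

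On each compact band $\{2^{-j-1}\le W\le2^{-j}\}$, the derivatives of $W$ are bounded and the distance to $\mathcal F$ is bounded below. So $\chi$ can be chosen with
$$U+\|\nabla U\|+\|\nabla^2U\|\le\operatorname{dist}(z,\mathcal F)^2\quad\text{when }W\le1 .$$
The extension of $U$ by zero on $\mathcal F$ is then $C^2$ and has all the stated properties. ∎

## Appendix C. Safe Flocking and Deformation

### A. Proof of Theorem III.3

Write $\zeta_i=\langle\nabla_{z_i}U,H_io_i\rangle$. Along (2) and (4),
$$\dot U=-\bar v\sum_i\zeta_i\tanh\zeta_i\le0 .$$
The sublevel sets of $U$ are compact in $\mathcal S$ and form a neighborhood basis of $\mathcal F$. This proves **P1** and **P2**.

By LaSalle's principle, all $\zeta_i$ vanish on the limit set of a trajectory. There $z$ is constant while every heading rotates, which forces $\nabla U=0$. The limit set is connected, so $z(t)$ converges either to $\mathcal F$ or to one of countably many nondegenerate critical points $z^*$.

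Fix the initial headings, and let $\Pi$ be the time-$2\pi/\bar\omega$ map on $\mathcal S$. It is a $C^1$ local diffeomorphism fixing $z^*$. Put $S=\nabla^2U(z^*)$ and $N(t)=\operatorname{blockdiag}(H_io_i(t))$. The variational equation at $z^*$ is $\dot y=-\bar vNN^\top Sy$, so
$$\frac{d}{dt}\,y^\top Sy=-2\bar v\|N^\top Sy\|^2 .$$
If the right side vanishes over a full period, then $y$ is constant and $Sy=0$, whence $y=0$. Thus $\Lambda=D\Pi(z^*)$ satisfies $\Lambda^\top S\Lambda\prec S$.

This inequality excludes eigenvalues of modulus one. On the stable subspace, $y^\top Sy$ decreases strictly to zero, so $S$ is positive definite there. That subspace therefore has dimension at most $2n-\kappa$.

By the stable manifold theorem [21], the points attracted to $z^*$ lie in the iterated preimages of a $C^1$ disk of that dimension. This proves **P3**. ∎

### B. Proof of Corollary III.5

Take a map $(D^j,\partial D^j)\to(\mathcal C,\mathcal F)$ with $j\le\kappa-1$. The set $\mathcal F$ does not depend on $d_r$ or $r$, so we may choose these so that the image lies in $\mathcal S$.

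Since $\mathcal F$ is compact and semialgebraic, it is a retract of a neighborhood in $\mathbb R^{2n}$. For a small regular value $c>0$ of $U$, the straight-line homotopy to this retraction moves $\{U\le c\}$ into $\mathcal F$ within $\mathcal S$.

By Morse theory [19, Ch. 6], each larger regular sublevel set is obtained from $\{U\le c\}$, up to homotopy, by attaching cells of dimension at least $\kappa$. The map can therefore be deformed, relative to its boundary, into $\{U\le c\}$ and then into $\mathcal F$.

If $n\le\kappa+1$, no cells are attached. The argument then works for every $j$, and Whitehead's theorem applies. ∎

## Appendix D. Proof of Theorem IV.1: Unavoidable Ties

We construct a cohomology class $\xi$, with local coefficients, whose $k$th power vanishes on $\mathcal O_k$ but not on $\mathcal C$. We use the de Rham theorem for flat bundles [16].

Identify the plane with $\mathbb C$. Let $i,j,l$ range over $1,\dots,n-1$, and put $m=n-2$. For small positive weights $a_1,\dots,a_{n-1}$, define
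$$\eta_{li}=a_l\,d\log\frac{z_l-z_n}{z_l-z_i}\qquad(l\ne i).$$
On the trivial bundle $\mathcal C\times\mathbb C^{n-1}$, consider the connection
$$(Dy)_l=dy_l-\sum_{i\ne l}(\eta_{li}y_i-\eta_{il}y_l). \tag{12}$$

*Step 1: Parallel sections.* Let $\mathcal U_j$ be the open set on which the segment $[z_j,z_n]$ contains no third agent. With $\Phi(t)=\prod_i(t-z_i)^{a_i}$, define on $\mathcal U_j$
$$I_l=a_l\int_{z_j}^{z_n}\frac{\Phi(t)\,dt}{t-z_l},\qquad y^{(j)}_l=\frac{I_l}{\Phi(z_n)} .$$
The integral is taken along the segment, and the quotient does not depend on the branch of $\Phi$. Since $\sum_lI_l=\Phi(z_n)$, we have $\sum_ly_l^{(j)}=1$.

Differentiation and partial fractions give
$$\frac{\partial I_l}{\partial z_i}=\frac{a_iI_l-a_lI_i}{z_i-z_l}\quad(i\ne l),\qquad \frac{\partial I_l}{\partial z_n}=\frac{a_l\Phi(z_n)}{z_n-z_l}.$$
These identities hold directly when all $\operatorname{Re}a_i>2$, and extend analytically to $\operatorname{Re}a_i>0$. Translation invariance determines $\partial I_l/\partial z_l$. Hence
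$$dI_l=\sum_{i\ne l}(a_iI_l-a_lI_i)\,d\log(z_i-z_l)+a_l\Phi(z_n)\,d\log(z_n-z_l).$$
The quotient rule, together with $\sum_ly_l^{(j)}=1$, now yields $Dy^{(j)}=0$.

Fix a configuration that belongs to every $\mathcal U_j$. As the weights tend to zero, $y^{(j)}$ tends there to the unit vector $e_j$. For small weights, the sections $y^{(j)}$ thus form a parallel frame near that configuration. The curvature of $D$ is holomorphic and $\mathcal C$ is connected, so $D$ is flat everywhere.

By (12), $\sum_l(Dy)_l=d\sum_ly_l$. Therefore $\mathcal L=\{y:\sum_ly_l=0\}$ is a flat subbundle of rank $m$. If a smooth section satisfies $\sum_ly_l=1$, then $Dy$ is a closed $\mathcal L$-valued one-form. Its class $\xi\in H^1(\mathcal C;\mathcal L)$ does not depend on $y$. We write $\xi^k\in H^k(\mathcal C;\bigwedge^k\mathcal L)$ for the class of $(Dy)^{\wedge k}$.

*Step 2: Vanishing on $\mathcal O_k$.* Let $\mathcal U_j'\subset\mathcal O_k\cap\mathcal U_j$ be the open set on which $\mu_{nj}$ is strictly less than the $(k+1)$th smallest of $\mu_{n1},\dots,\mu_{n,n-1}$. The segment to a nearest agent contains no third agent, so these sets cover $\mathcal O_k$. No point belongs to more than $k$ of them.

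Take a subordinate smooth partition of unity $(\rho_j)$, and put $y=\sum_j\rho_jy^{(j)}$. Then $Dy=\sum_jd\rho_j\,y^{(j)}$. Near any point, at most $k$ of the functions $\rho_j$ are nonzero, and their differentials sum to zero. Thus $(Dy)^{\wedge k}=0$, and $\xi^k$ restricts to zero on $\mathcal O_k$.

*Step 3: Nonvanishing on $\mathcal C$.* It suffices to find weights with $\xi^m\ne0$. Use the constant section $y=e_1$, and trivialize $\bigwedge^m\mathcal L$ by $\bigwedge_{l\ge2}(e_l-e_1)$. Up to the factor $\pm m!\,a_2\cdots a_{n-1}$, the class $\xi^m$ is represented by
$$\Omega=\bigwedge_{l=2}^{n-1}d\log\frac{z_l-z_n}{z_l-z_1}.$$
Taking the trace in (12) shows that the connection on $\bigwedge^m\mathcal L$ is $d+d\log\Psi_a$, where
$$\Psi_a=\prod_i\prod_{l\ne i}\Big(\frac{z_i-z_n}{z_i-z_l}\Big)^{a_i}.$$
By Stokes' theorem, it is enough to find a compact twisted $m$-cycle, with coefficients in the branches of $\Psi_a$, over which $\Psi_a\Omega$ has nonzero integral.

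Restrict to $z_n=0$ and $z_1=1$. This slice is the space $\mathcal M_m$ of $m$ distinct labeled points in $\mathbb C\setminus\{0,1\}$. First take the limiting weights $a^0=(a_1,0,\dots,0)$, with $a_1>0$ small and irrational. Then
$$\Psi_{a^0}\Omega=\bigwedge_{l=2}^{n-1}\frac{dz_l}{z_l(1-z_l)^{1+a_1}} .$$
On the torus $|z_l|=l/n$, the principal branch is single-valued, and the integral equals $(2\pi\mathrm i)^m$. We show that this cycle persists when the other weights become positive.

At $a^0$, the twisted homology of $\mathcal M_m$ vanishes outside degree $m$. To see this, let $\mathcal M_m'$ be the configuration space of $m$ points in $\mathbb C\setminus\{1\}$, to which the local system extends. Complex scaling about $1$ splits off a factor $\mathbb C^*$, with monodromy $e^{-2\pi\mathrm ima_1}\ne1$. By the Künneth formula, all twisted homology of $\mathcal M_m'$ vanishes.

The complement of $\mathcal M_m$ in $\mathcal M_m'$ consists of the $m$ disjoint hypersurfaces $\{z_l=0\}$. Each is a copy of $\mathcal M_{m-1}$ with the corresponding local system. The exact sequence of the pair and the Thom isomorphism give
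$$H_p(\mathcal M_m)\cong H_{p-1}(\mathcal M_{m-1})^{\oplus m}.$$
Since $\mathcal M_0$ is a point, the assertion follows by induction.

The smooth affine variety $\mathcal M_m$ deformation retracts onto a finite complex of smooth simplices. Its twisted boundary matrices $\partial_p(a)$ depend continuously on $a$. The sum $\operatorname{rank}\partial_m+\operatorname{rank}\partial_{m-1}$ never exceeds the number of $(m-1)$-simplices. It equals that number at $a^0$, because $H_{m-1}=0$ there.

Ranks cannot drop under small perturbations, so $\operatorname{rank}\partial_m$ is constant near $a^0$. Hence $\ker\partial_m(a)$ varies continuously, and a cycle representing the torus extends to a continuous family of cycles $c(a)$. The integral $\int_{c(a)}\Psi_a\Omega$ is continuous in $a$. It is therefore nonzero for sufficiently small positive $a_2,\dots,a_{n-1}$. For these weights, $\xi^k\ne0$ for all $k\le m$.

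*Step 4: Conclusion.* Take a homotopy equivalence from a finite simplicial complex to $\mathcal C$, and let $g$ be its restriction to the $k$-skeleton $K$. Restriction to the $k$-skeleton is injective on $H^k$, so $g^*\xi^k\ne0$. The same holds for every map homotopic to $g$. By Step 2, no such map has its image in $\mathcal O_k$. ∎

## Appendix E. Deadlock Dimension and Homotopy Groups

### A. Proof of Theorem IV.2

Choose $d_r<d_-'\le d_+'<r$ with $d_+'/d_-'=\max(1,R_{k+1})$. The flock set of this band lies in $\mathcal S$, and its kissing number is at least $k+1$. By Corollary III.5, we may assume that the map $g$ of Theorem IV.1 takes values in $\mathcal S$.

Since $\mathcal S$ is open, we may also take $g$ piecewise linear. For all $w$ in a small ball about $0$ in $\mathbb R^{2n}$, the translate $g+w$ maps into $\mathcal S$ and is homotopic to $g$.

Suppose that $g(K)+w$ misses $\mathcal D$. By stability, $\mathcal A$ has an open neighborhood whose forward trajectories keep their outputs in $\mathcal O_k$. Every trajectory from $\iota(g(K)+w)$ enters this neighborhood. By continuity and compactness, there is a single time at which all their outputs lie in $\mathcal O_k$. The closed loop then gives a homotopy in $\mathcal C$ from $g+w$ to a map into $\mathcal O_k$, contrary to Theorem IV.1.

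Hence the image of the Lipschitz map $\mathcal D\times K\to\mathbb R^{2n}$, $(z,x)\mapsto z-g(x)$, contains a ball. Since $K$ has box dimension $k$, the product inequality [22, Ch. 7] gives
$$2n\le\dim_H(\mathcal D\times K)\le\dim_H\mathcal D+k .\qquad∎$$

### B. Proof of Theorem IV.3

Suppose that agent $n$ has at least $\kappa+1$ nearest agents, at distance $\ell$. Then $b\ge\ell$, and two of those agents are at most $\ell/R_{\kappa+1}$ apart. So $b/s\ge R_{\kappa+1}>d_+/d_-$. Consequently,
$$\mathcal F\subset\{b/s\le d_+/d_-\}\subset\mathcal O_\kappa . \tag{13}$$
Theorem IV.2 with $k=\kappa$ gives the lower bound, and Theorem III.3 shows that (4) attains it. ∎

### C. Proof of Theorem V.1

The space $\mathcal C$ is aspherical, and its fundamental group is the pure braid group [18]. Corollary III.5 and the exact sequence of the pair give the stated groups in degrees up to $\kappa-2$. The same sequence gives
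$$\pi_{\kappa-1}(\mathcal F)\cong\pi_\kappa(\mathcal C,\mathcal F).$$
If this group vanished, every map from a $\kappa$-dimensional complex into $\mathcal C$ could be deformed into $\mathcal F$. By (13), this contradicts Theorem IV.1. ∎
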